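# A short convergence proof for a nonmonotone adaptive trust region method, with a correction for its line search form

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Ding and Qu (2020) assert that the gradients in their nonmonotone adaptive trust region method tend to zero when the objective is $C^2$, the initial level set is bounded and the model matrices are bounded. Their proof treats a rejected step by re-solving the subproblem, whereas their printed algorithm performs a line search. We analyze both forms by one short argument. For every infinite run of the re-solving form, we prove the assertion with no added hypothesis. For the line search form the assertion is false, even for $f(x)=x^2/2$. We prove it when the trial steps are bounded and the nonmonotone weights are at least the acceptance threshold, and we show that neither condition can simply be dropped.

**Keywords:** Unconstrained optimization; Trust region method; Nonmonotone technique; Global convergence; Counterexample

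## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),$$

with $f\in C^2(\mathbb R^n)$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. Given a symmetric matrix $B_k$ and a radius $\Delta_k$, a trust region method takes as its trial step $d_k$ a solution of

$$\min_{\|d\|\le\Delta_k} m_k(d)=g_k^Td+\tfrac12 d^TB_kd. \tag{1}$$

In 1986, Grippo et al. [1] relaxed monotone descent by comparing a new function value with

$$F_k=\max_{0\le j\le N_k}f_{k-j},\qquad N_0=0,\quad 0\le N_k\le\min\{N_{k-1}+1,N\}.$$

In 1998, Nocedal and Yuan [2] searched along rejected trust region steps instead of discarding them. In 2012, Ahookhosh et al. [3] used such a search with the reference value

$$R_k=\eta_kF_k+(1-\eta_k)f_k,\qquad \eta_k\in[\eta_{\min},\eta_{\max}].$$

In 2020, Wang, Ding and Qu [4] added an adaptive radius and the ratio

$$\widehat\rho_k=\frac{R_k-f(x_k+d_k)}{F_k-f_k-m_k(d_k)}. \tag{2}$$

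A trial step is accepted when $\widehat\rho_k\ge\mu_1$. Their main result [4, Theorem 3.1] states that $\|g_k\|\to0$ if the initial level set and the matrices $B_k$ are bounded. It follows eight lemmas, three of which refer to other papers for all or part of their proofs.

The usual route to such a result has three stages, as in the analysis of a related method by Ahookhosh and Ghaderi [5, Lemma 7, Theorems 10 and 11]. One first proves $\lim F_k=\lim f_k$ by the induction of [1], using a bound $\|d_k\|\le\kappa\|g_k\|$. One then proves $\liminf\|g_k\|=0$, and finally obtains the full limit from two interlaced subsequences. Kamandi and Amini [6] give a shorter analysis of another adaptive method, but conclude only that the lower limit is zero. In 2026, Rieussec and Bastin [7] unified many radius rules for monotone methods, again proving the lower limit first and citing the classical argument for the full limit. None of [5–7] treats the ratio (2).

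Our proof needs two short lemmas. They give $\sum\|g_k\|^2\|x_{k+1}-x_k\|<\infty$, from which $\|g_k\|^3$ converges by a one-line estimate. A first-order expansion of the acceptance test then excludes a positive limit. We use neither the induction of [1], nor the bound $\|d_k\|\le\kappa\|g_k\|$, nor interlaced subsequences. The only result quoted is the optimality condition for (1).

The statement needs care, because [4] contains two forms of the method.

* The proof of its Theorem 3.1, with its Lemmas 3.2 and 3.4, re-solves (1) with smaller radii until a step is accepted. For infinite runs of this form we prove the theorem under exactly its original hypotheses.
* The printed algorithm performs a line search after a rejection. For this form **the theorem is false as stated**, so we prove a corrected version. It assumes bounded trial steps, together with either $\eta_k\ge\mu_1$ for large $k$ or a radius multiplier that does not tend to zero.

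Several ingredients have precedents. Lemma 3.1 is a form of the descent estimate in [2]. Comparing maxima over blocks of iterations, as in Lemma 3.2, is familiar from Dai [8], and summability is central to the nonmonotone theory of Sachs and Sachs [9]. Controlling changes of the gradient by the decrease of $f$ underlies the classical proof in [10, Theorem 6.4.6]. Summing one-sided increments of a power of the gradient norm is a device known for stochastic gradient methods [11].

Section 2 states the algorithm, Sect. 3 proves convergence, Sect. 4 gives the counterexamples, and Sect. 5 concludes.

## 2 The algorithm

Put $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $z_k=y_k+\|g_k\|s_k$. The radius and matrix updates of [4] are

$$\Delta_{k+1}=c_{k+1}\frac{\|s_k\|}{\|y_k\|}\|g_{k+1}\|,\qquad
B_{k+1}=\begin{cases}B_k+\dfrac{z_kz_k^T}{z_k^Ts_k}-\dfrac{B_ks_ks_k^TB_k}{s_k^TB_ks_k},&y_k^Ts_k>0,\\[2mm] B_k,&y_k^Ts_k\le0.\end{cases} \tag{3}$$

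We call the re-solving form R and the line search form LS.

**Algorithm 2.1** (The method of [4], in both forms)

*Step 0.* Choose $x_0$, a symmetric $B_0$, $\Delta_0>0$ and an integer $N\ge1$. Choose $0<\mu_1<\mu_2<1$, $0<\beta_1<1<\beta_2$, $0<\eta_{\min}\le\eta_{\max}<1$ and $\sigma,\rho\in(0,1)$. Put $c_0=1$ and $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Compute a solution $d_k$ of (1) and the ratio (2).

*Step 3.* If $\widehat\rho_k\ge\mu_1$, the trial step is *accepted* and $\alpha_k=1$. Otherwise it is *rejected*, and the two forms differ.

* Form R: multiply $c_k$ and $\Delta_k$ by $\beta_1$ and return to Step 2.
* Form LS: let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$f(x_k+\alpha d_k)\le R_k+\sigma\alpha g_k^Td_k. \tag{4}$$

*Step 4.* Put $x_{k+1}=x_k+\alpha_kd_k$. Let $c_{k+1}$ be $\beta_1c_k$, $c_k$ or $\beta_2c_k$ according as $\widehat\rho_k<\mu_1$, $\mu_1\le\widehat\rho_k<\mu_2$ or $\widehat\rho_k\ge\mu_2$. Apply (3), increase $k$ by one and go to Step 1.

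In form R, the symbols $c_k$, $\Delta_k$ and $d_k$ denote the final values in iteration $k$. The backtracking rule is the one used in [4, Lemma 3.7], and $\Delta_0$ is left unspecified there. As in [4], the limit statements concern infinite sequences of iterates. Thus the stopping tolerance is zero, and every iteration is understood to be defined and completed.

**Assumption 2.1** (as in [4])

H1. The level set $\mathcal L=\{x:f(x)\le f_0\}$ is bounded.

H2. There is a constant $M$ with $\|B_k\|\le M$ for all $k$.

*Remark 2.1* Fix a closed ball containing every point within distance $1$ of $\mathcal L$. Let $G,L>0$ bound $\|\nabla f\|$ and $\|\nabla^2f\|$, respectively, on this ball. For iterates in $\mathcal L$ we have

$$|f(x_k+w)-f_k-g_k^Tw|\le\tfrac L2\|w\|^2\qquad(\|w\|\le1), \tag{5}$$

$$\|y_k\|\le L\|s_k\|,\qquad \Delta_{k+1}\ge c_{k+1}\|g_{k+1}\|/L. \tag{6}$$

## 3 Convergence analysis

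Throughout this section, Assumption 2.1 holds and Algorithm 2.1 generates an infinite sequence $\{x_k\}$.

**Lemma 3.1** *Let $\tau=1/(2M+G)$. If $x_k\in\mathcal L$, then*

$$-2m_k(d_k)\ge-g_k^Td_k\ge\tau\|g_k\|^2\min\{\Delta_k,1\}.$$

*Proof* By the optimality conditions for (1) [12, Theorem 4.1], there is $\lambda\ge0$ such that $A=B_k+\lambda I$ is positive semidefinite, $Ad_k=-g_k$ and $\lambda\|d_k\|=\lambda\Delta_k$. Hence $-2m_k(d_k)=-g_k^Td_k+\lambda\|d_k\|^2$, which gives the first inequality. Also $\lambda\Delta_k=\|g_k+B_kd_k\|\le G+M\Delta_k$. The second inequality therefore follows from

$$\|g_k\|^2=d_k^TA^2d_k\le\|A\|\,d_k^TAd_k\le(2M+G/\Delta_k)(-g_k^Td_k).\qquad\square$$

**Lemma 3.2** *All iterates lie in $\mathcal L$, and*

$$\sum_k\alpha_k\|g_k\|^2\min\{\Delta_k,1\}<\infty. \tag{7}$$

*Proof* Each step satisfies $\widehat\rho_k\ge\mu_1$ or (4). If $x_k\in\mathcal L$, Lemma 3.1 gives in either case

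$$F_k-f_{k+1}\ge R_k-f_{k+1}\ge\tau\min\{\sigma,\mu_1/2\}\,\alpha_k\|g_k\|^2\min\{\Delta_k,1\}. \tag{8}$$

Thus $f_{k+1}\le F_{k+1}\le\max\{F_k,f_{k+1}\}=F_k$. By induction, $\{F_k\}$ is nonincreasing and all iterates lie in $\mathcal L$.

Put $\theta=1-\eta_{\max}>0$. For $j\ge k$ we have $f_{j+1}\le R_j\le(1-\theta)F_k+\theta f_j$, that is,

$$F_k-f_{j+1}\ge\theta(F_k-f_j).$$

Since $F_{k+N+1}$ is one of $f_{k+1},\dots,f_{k+N+1}$, it follows that

$$F_k-F_{k+N+1}\ge\theta^N(F_k-f_{k+1}).$$

The left sides telescope to a sum of at most $(N+1)(f_0-\min_{\mathcal L}f)$. Now (8) gives (7). $\square$

**Theorem 3.1** (Global convergence) *Let Assumption 2.1 hold and let Algorithm 2.1 generate an infinite sequence. Then $\lim_{k\to\infty}\|g_k\|=0$ in each of the following cases:*

(a) *form R is used;*

(b) *form LS is used, $\{d_k\}$ is bounded, and $\eta_k\ge\mu_1$ for all large $k$;*

(c) *form LS is used, $\{d_k\}$ is bounded, and $c_k\not\to0$.*

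*Proof* In case (a), $d_k=s_k$ is bounded by H1. So in every case there is a constant $D$ with $\|d_k\|\le D\min\{\Delta_k,1\}$, and (7) gives $\sum\|g_k\|^2\|s_k\|<\infty$. By convexity of $t^3$ on $[0,\infty)$ and (6),

$$\|g_k\|^3-\|g_{k+1}\|^3\le3\|g_k\|^2\bigl(\|g_k\|-\|g_{k+1}\|\bigr)\le3L\|g_k\|^2\|s_k\|.$$

The bounded sequence $\|g_k\|^3+3L\sum_{j<k}\|g_j\|^2\|s_j\|$ is therefore nondecreasing. Hence $\|g_k\|$ converges. Suppose that its limit is positive.

Then $s_k\to0$. If $k$ is large and $\alpha_k<1$, the step $w=s_k/\rho$ failed the test (4). Using (5), $R_k\ge f_k$ and Lemma 3.1, we get

$$\tfrac L2\|w\|^2>(1-\sigma)(-g_k^Tw)\ge(1-\sigma)\frac{\tau}{D}\|g_k\|^2\|w\|,$$

which is impossible once $\|s_k\|$ is small. So $\alpha_k=1$ for large $k$. Now (7) gives $\Delta_k\to0$, and (6) gives $c_k\to0$. This settles (c). Since only a rejection decreases $c_k$, it suffices in cases (a) and (b) to show that rejections eventually cease.

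By (2), a trial step $d$ is accepted exactly when

$$\phi_k(d):=f_k-f(x_k+d)+\mu_1m_k(d)\ \ge\ (\mu_1-\eta_k)(F_k-f_k). \tag{9}$$

Let $d$ solve (1) with radius $r\le1$. On that ball, $m_k$ differs from its linear part by at most $Mr^2/2$, so $m_k(d)=-r\|g_k\|+O(r^2)$. By (5), $f(x_k+d)-f_k=m_k(d)+O(r^2)$. Thus, uniformly in $k$,

$$\phi_k(d)=(1-\mu_1)\,r\|g_k\|+O(r^2). \tag{10}$$

In case (b), for large $k$, (10) gives $\phi_k(d_k)>0$, while the right side of (9) is nonpositive. So $d_k$ is accepted.

In case (a), if iteration $k$ contains a rejection, its last rejected step $d$ has radius $\Delta_k/\beta_1$. For large $k$, (10) gives $\phi_k(d)>\phi_k(d_k)$. This is impossible, because $d_k$ satisfies (9) and $d$ does not. $\square$

*Remark 3.1* Case (c) contains the two uniform bounds that the argument of [4] uses without justification. The constant $\kappa$ in its bound $\|d_k\|\le\kappa\|g_k\|$ (Lemma 3.6) depends on $k$, as does the exponent $p$ in its lower bound $\beta_1^p$ for $c_k$. Case (c) also contains every LS run with only finitely many rejections.

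*Remark 3.2* Form LS can be repaired by choosing $\eta_{\min}\ge\mu_1$ and capping the radius at some $\Delta_{\max}$. The proof of (b) applies, since the cap is eventually inactive when $\Delta_k\to0$. In form R, (9) and (10) show that the inner loop ends whenever $\eta_k\ge\mu_1$. For smaller weights it may not end (Example 4.1).

For completeness, the local result [4, Theorem 3.2] now follows, with a corresponding restriction for form LS, by the standard argument of Dennis and Moré [13].

**Theorem 3.2** (Superlinear convergence) *Let Assumption 2.1 hold. Let $\{x_k\}$ be an infinite sequence generated by form R, or by form LS with $\eta_k\ge\mu_1$ for large $k$. Suppose that $x_k\to x^*$, that $H=\nabla^2f(x^*)$ is positive definite, that $B_kd_k=-g_k$ for large $k$, and that $\|(B_k-H)d_k\|=o(\|d_k\|)$. Then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

*Proof* We have $Hd_k=-g_k+o(\|d_k\|)$, so $\|d_k\|=O(\|g_k\|)$. Theorem 3.1 applies and gives $\nabla f(x^*)=0$ and $d_k\to0$. By Taylor's formula,

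$$\phi_k(d_k)=\tfrac12(1-\mu_1)d_k^THd_k+o(\|d_k\|^2)>0$$

for large $k$. Hence eventually $x_{k+1}=x_k+d_k$ in both forms. With $e_k=x_k-x^*$ we have $He_k=g_k+o(\|e_k\|)$ and $\|d_k\|=O(\|e_k\|)$. Therefore $He_{k+1}=He_k+Hd_k=o(\|e_k\|)$. $\square$

## 4 Counterexamples

Both examples satisfy Assumption 2.1 and refute [4, Theorem 3.1] for form LS. Each keeps one of the two conditions in Theorem 3.1(b).

**Example 4.1** (Bounded trial steps, $\eta_k<\mu_1$) Let $f(x)=x^2/2$ on $\mathbb R$. Use the values $\mu_1=\beta_1=1/4$, $\mu_2=3/4$, $\beta_2=3/2$ and $N=5$ from the experiments of [4]. Take

$$x_0=\Delta_0=1,\qquad B_0=4/3,\qquad \eta_k=1/8,\qquad N_k=\min\{k,5\},$$

and any $\sigma,\rho$. We show that $g_k\ge1/16$ for all $k$.

Write $t_k=-d_k$. For $k\ge1$, while the iterates are positive, (3) gives

$$B_k=1+x_{k-1},\qquad \Delta_k=c_kx_k,\qquad t_k=x_k\min\{c_k,1/B_k\}\in(0,x_k).$$

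In particular, $0<f_k-f(x_k+d_k)<x_kt_k$. Consequently, if

$$F_k-f_k\ge8x_kt_k, \tag{11}$$

then (9) fails and (4) holds with $\alpha=1$. In that event $x_{k+1}=x_k-t_k$ and $c_{k+1}=c_k/4$.

We prove (11) for all $k\ge1$. Initially $t_0=3/4$ and $\widehat\rho_0=5/4$, so $x_1=1/4$, $c_1=3/2$ and $t_1=1/8$. For $k=1$, (11) reads $15/32\ge1/4$. Hence $x_2=1/8$ and $c_2=3/8$.

Let $k\ge2$, and assume (11) at the indices $1,\dots,k-1$. Then $c_k=6\cdot4^{-k}<1/2\le1/B_k$, so $t_k=c_kx_k$. By convexity,

$$F_k-f_k\ge f_{k-2}-f_k\ge x_k(t_{k-2}+t_{k-1}).$$

For $k=2$ we have $t_0+t_1=7/8\ge3/8=8t_2$. For $k\ge3$ we have $t_{k-2}\ge t_{k-1}\ge4t_k$. This proves (11), and therefore

$$g_k=x_k=\frac18\prod_{j=2}^{k-1}(1-6\cdot4^{-j})\ge\frac18\Bigl(1-\sum_{j\ge2}6\cdot4^{-j}\Bigr)=\frac1{16}\qquad(k\ge2).$$

Here $1\le B_k\le2$ and $|d_k|\le|g_k|$ throughout.

With the same data, form R never completes iteration $1$, since (11) persists when $t_1$ is reduced. So the termination claim in [4, Lemma 3.4] also needs a restriction.

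*Remark 4.1* The threshold $\mu_1$ in Theorem 3.1(b) cannot be lowered without restricting the other parameters. Given a constant weight $\eta\in(0,\mu_1)$, put $\nu=\min\{\eta,\mu_1-\eta\}$. In Example 4.1 choose instead $\beta_1\le\nu/\beta_2$ and $B_0=1/(1-\beta_1)$. The same induction gives $t_k\le\nu t_{k-1}$ for $k\ge1$, and hence $F_k-f_k\ge x_kt_{k-1}\ge x_kt_k/\nu$, which replaces (11). Again $c_k$ decreases geometrically and $x_k$ has a positive limit.

**Example 4.2** (Arbitrary weights, unbounded trial steps) Let $n=2$, $\rho=1/2$ and $B_0=\operatorname{diag}(0,-1)$. The other constants and the weights $\eta_k$ are arbitrary. We first define the steps and then construct $f$.

Put $\alpha_k=2^{-k-1}$ and $d_k=(a_k,(-1)^k/\alpha_k)$, where $a_0=1$ and $a_{k+1}>a_k$ solves

$$(1-a_k/a_{k+1})\|d_{k+1}\|=\beta_1^{k+1}\alpha_k\|d_k\|. \tag{12}$$

A solution exists because the left side increases continuously from $0$ to $\infty$ as $a_{k+1}$ increases from $a_k$. Since $\|d_{k+1}\|\ge\|d_k\|$, we have $1-a_k/a_{k+1}\le\beta_1^{k+1}\alpha_k$. Hence $a_k$ increases to a finite limit $a_*$.

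Let $u_0=0$ and $u_{k+1}=u_k+\alpha_ka_k$. Then $u_k$ increases to a finite limit $u_*$, and

$$0<\frac{a_{k+1}-a_k}{u_{k+1}-u_k}\le a_*\beta_1^{k+1}\to0. \tag{13}$$

Define $\psi(u)=1$ for $u\le0$, $\psi(u)=a_*-(u-u_*)^2$ for $u\ge u_*$, and

$$\psi\bigl(u_k+t(u_{k+1}-u_k)\bigr)=a_k+(a_{k+1}-a_k)(3t^2-2t^3)\qquad(0\le t\le1).$$

By (13), $\psi\in C^1(\mathbb R)$. So $h(u)=-\int_0^u\psi$ is $C^2$, and it tends to $+\infty$ as $|u|\to\infty$. Choose $C>-\min h$ and set

$$f(u,v)=h(u)+Cv^2(1-v)^2,\qquad x_0=(0,0),\qquad\Delta_0=\|d_0\|.$$

This function is $C^2$ and has bounded level sets.

We claim that form LS has a run with $x_k=(u_k,\,k\bmod2)$, $B_k=B_0$, $c_k=\beta_1^k$ and $\Delta_k=\|d_k\|$. Assume this at index $k$. Then $g_k=(-a_k,0)$, and every feasible $d=(p,q)$ satisfies

$$m_k(d)=-a_kp-\tfrac12q^2\ge-a_kp+\tfrac12(p^2-\Delta_k^2)\ge-\tfrac12(a_k^2+\Delta_k^2).$$

Equality holds at $d_k$, so Step 2 may return $d_k$.

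For $\alpha=2^{-j}>\alpha_k$, the second coordinate of $x_k+\alpha d_k$ is at least $2$ or at most $-1$. Thus $f(x_k+\alpha d_k)>0=f_0\ge R_k$. The trial step is rejected, and all these step sizes fail (4). The step size $\alpha_k$ satisfies (4), because

$$f(x_k+\alpha_kd_k)-f_k=-\int_{u_k}^{u_{k+1}}\psi\le-\alpha_ka_k^2=\alpha_kg_k^Td_k.$$

Finally, $y_k=(a_k-a_{k+1},0)$ gives $y_k^Ts_k<0$, so $B_{k+1}=B_0$. Equations (3) and (12) give $\Delta_{k+1}=\|d_{k+1}\|$. The claim follows, and along this run $\|g_k\|=a_k\ge1$ for all $k$.

## 5 Conclusions

Under Assumption 2.1, the convergence analysis of the method of [4] reduces to a telescoping sum, an inequality for $\|g_k\|^3$ and a first-order expansion of the acceptance test. These prove $\|g_k\|\to0$ for every infinite run of the re-solving form. The printed line search form can fail under the same assumption, but the conclusion holds for it when the trial steps are bounded and $\eta_{\min}\ge\mu_1$. Example 4.2 uses a matrix $B_0$ with a negative eigenvalue, as [4] permits. We have not decided whether the bound on the trial steps can be removed when $B_0$ is positive definite.

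## References

1. Grippo L, Lampariello F, Lucidi S. A nonmonotone line search technique for Newton's method. SIAM J Numer Anal. 1986;23:707–16.
2. Nocedal J, Yuan Y. Combining trust region and line search techniques. In: Yuan Y, editor. Advances in nonlinear programming. Dordrecht: Kluwer; 1998. p. 153–75.
3. Ahookhosh M, Amini K, Peyghami MR. A nonmonotone trust-region line search method for large-scale unconstrained optimization. Appl Math Model. 2012;36:478–87.
4. Wang X, Ding X, Qu Q. A new nonmonotone adaptive trust region line search method for unconstrained optimization. J Math Ind. 2020;10.
5. Ahookhosh M, Ghaderi S. Two globally convergent nonmonotone trust-region methods for unconstrained optimization. arXiv:1501.02011; 2015.
6. Kamandi A, Amini K. A new nonmonotone adaptive trust region algorithm. Appl Math. 2022;67:233–50. arXiv:1902.06209.
7. Rieussec J, Bastin F. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202; 2026.
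8. Dai YH. On the nonmonotone line search. J Optim Theory Appl. 2002;112:315–30.
9. Sachs EW, Sachs SM. Nonmonotone line searches for optimization algorithms. Control Cybern. 2011;40(4).
10. Conn AR, Gould NIM, Toint PL. Trust-region methods. Philadelphia: SIAM; 2000.
11. Bottou L, Curtis FE, Nocedal J. Optimization methods for large-scale machine learning. SIAM Rev. 2018;60:223–311.
12. Nocedal J, Wright SJ. Numerical optimization. 2nd ed. New York: Springer; 2006.
13. Dennis JE, Moré JJ. A characterization of superlinear convergence and its application to quasi-Newton methods. Math Comput. 1974;28:549–60.
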